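# Third order optimality and the ω⁴ law for soft modes of disordered ground states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The localized vibrations of a disordered solid are predicted to have density proportional to $\omega^4$ at low frequency $\omega$. In integrated form, a fraction of order $\lambda^{5/2}$ of the Hessian eigenvalues at the ground state should lie below $\lambda$. We prove this for the lattice $\varphi^4$ model with random masses and fields, with matching upper and lower bounds that are uniform in the volume. The result holds whenever the ground state forgets its boundary condition faster than any power of the distance. We verify that condition at every coupling in dimension one, and at weak coupling or strong disorder in every dimension. For localized modes we prove the upper bound with an arbitrary coupling matrix. The exponent comes from the competition between second and third derivatives that Anandkumar and Ge used to escape degenerate saddle points.

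## 1 Introduction

The squared vibration frequencies of a solid are the eigenvalues of the Hessian of its energy at a minimum. In a crystal the lowest modes are sound waves. Disordered solids also have localized soft modes, whose density appears to follow the law $\omega^4$ in many different systems [12]. Gurarie and Chalker [8] predicted this law for ground states of disordered media without a continuous symmetry, in every dimension. To our knowledge it has not been proved, uniformly in the volume, for any interacting lattice model.

The Hessian is a random Schrödinger operator, but its potential is the output of a non-convex optimization problem. Each entry depends on all of the disorder, and jumps when the global minimizer jumps. Weak coupling does not remove the difficulty, because the eigenvalues in question are far smaller than the coupling.

We approach the problem through third order optimality. Anandkumar and Ge [2] showed that a function can be decreased if its third derivative is large on a subspace where its Hessian is small. At a ground state no decrease is possible, so the third derivative is $O(\sqrt\lambda)$ on the eigenspaces below $\lambda$. We give coordinates on the disorder in which one variable moves the third derivative and leaves the entire Hessian fixed. That variable must lie in an interval of length $O(\sqrt\lambda)$. The Jacobian contributes a further $\lambda^2$.

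### 1.1 Summary of Results

We study the energy
$$H(u)=\tfrac12\langle u,Lu\rangle+\sum_{x\in\Lambda}\Big(\tfrac14u_x^4+\tfrac12\kappa_xu_x^2-h_xu_x\Big),\qquad u\in\mathbb R^\Lambda,\tag{1}$$
where the masses $\kappa_x$ and fields $h_x$ are independent random variables. Let $N(\lambda)$ be the expected fraction of Hessian eigenvalues at the ground state that are at most $\lambda$. The integrated $\omega^4$ law is $N(\omega^2)\asymp\omega^5$.

**Theorem 1.** (Informal) *For nearest neighbor springs on a $d$-dimensional torus, with bounded disorder whose density is positive near zero,*
$$c\,\omega^5\le N(\omega^2)\le C\,\omega^5\qquad(0<\omega\le1),$$
*uniformly over all large tori. This holds at every coupling if $d=1$, and at weak coupling or strong fields for every $d$ (see Theorems 4 and 5).*

For $d\ge2$ and weak disorder, our two-sided bound is conditional on the decay of boundary influence. The upper bound for localized modes needs no such condition.

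**Theorem 2.** (Informal) *For a smooth field density and any coupling matrix of bounded operator norm, the expected number per site of localized modes with frequency below $\omega$ is $O(\omega^5)$ (see Theorem 3).*

This includes frustrated, long range and mean field couplings.

### 1.2 Related Work

The exponent four originates in the soft potential model of Il'in, Karpov and Parshin [10]. For one degree of freedom, the observation that global minimality bounds the cubic coefficient belongs to this physics literature, notably [8], and predates [2]. Aleiner and Ruzin [1] and Fogler [7] derived the law for pinned chains by physical arguments. Gurevich, Parshin and Schober [9] studied interacting quartic oscillators, and Bouchbinder et al. [5] analyzed a mean field version by the replica method. Numerical evidence in glasses is given in [11] and surveyed in [12]. On the rigorous side, Ben Arous, Bourgade and McKenna [3] count critical points and minima of the elastic manifold as the number of field components grows, which is a different question.

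Several of our tools have earlier counterparts. Averaging over one diagonal entry is Wegner's idea [15]. Lemma 4 is a variant of the landscape inequality associated with Filoche and Mayboroda [6]. Lemma 7 is a continuous isolation lemma in the spirit of [13]. Our one dimensional contraction argument follows the pattern used for random Lagrangian systems by Boritchev and Khanin [4].

## 2 Preliminaries

### 2.1 Ground States and Hessians

Let $\Lambda$ be finite and $L$ symmetric. The $\kappa_x$ have a bounded density $q$ supported in $[-K,K]$, and the $h_x$ have a bounded density $p$. A *ground state* is a global minimizer of (1). Products and powers of vectors are entrywise, and $\|\cdot\|$ is the Euclidean or operator norm.

For each $\kappa$ and almost every $h$, the ground state is unique, because the concave function $h\mapsto\min H$ is differentiable almost everywhere. Its Hessian
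$$A=L+\operatorname{diag}(\kappa+3u^2)$$
is positive definite for almost every $h$, by Sard's theorem for the map $u\mapsto Lu+\kappa u+u^3$.

Write $G=A^{-1}$, and let $P_\lambda$ project onto the eigenspaces of $A$ with eigenvalue at most $\lambda$. Then $N(\lambda)=|\Lambda|^{-1}\mathbb E\operatorname{tr}P_\lambda$. At any critical point $u$,
$$H(u+v)-H(u)=\tfrac12\langle v,Av\rangle+\sum_xu_xv_x^3+\tfrac14\|v\|_4^4.\tag{2}$$

The *subsystem* on a set $Q$ is obtained by fixing the variables outside $Q$. These boundary values are zero unless stated otherwise.

### 2.2 The Lattice Model

In the *lattice model*, $\Lambda=(\mathbb Z/\ell\mathbb Z)^d$ with $\ell\ge3$, and
$$\langle u,Lu\rangle=J\sum_{\text{edges }xy}(u_x-u_y)^2,\qquad J>0.$$
We write $|y|$ for the sup-distance to the origin, $B_n(y)$ for the box of radius $n$ about $y$, and $B_n=B_n(0)$. For this model we always assume the following.

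**Assumption 1.** *The densities $p,q$ vanish outside $[-K,K]$ and are at least $c_0>0$ on some interval $[-a,a]$.*

Constants for the lattice model may depend on $d,J,p,q$, but never on $\ell$ or $\lambda$. Put $R=1+\sqrt{2K+2J}$. Call a subsystem *bounded* if $|\kappa_x|\le K$, $|h_x|\le K+2JR$, and its boundary values lie in $[-R,R]$. We use three elementary facts.

**(F1)** *Ground states of bounded subsystems satisfy $\|u\|_\infty<R$.* Otherwise, the critical point equation at a site where $|u_x|$ takes its maximum $U\ge R$ gives $U^3\le KU+K+2JR$. This contradicts the choice of $R$.

**(F2)** *There are a largest and a smallest ground state, and both are nondecreasing in the fields and boundary values.* This is the usual consequence of $H(u\vee u')+H(u\wedge u')\le H(u)+H(u')$.

**(F3)** *Convex regions screen perturbations.* Suppose $(L+\operatorname{diag}\kappa)_Q\succeq\mu I$ with $\mu>0$. Let $u,u'\in[-R,R]^Q$ be critical points for two choices of fields and boundary values. Then $M(u-u')$ equals the difference of the field and boundary terms, where
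$$M=L_Q+\operatorname{diag}(\kappa+u^2+uu'+u'^2),\qquad \mu I\preceq M\preceq CI.$$
Expanding in powers of $I-M/C$ gives $|M^{-1}_{yz}|\le\mu^{-1}(1-\mu/C)^{\operatorname{dist}(y,z)}$.

**Definition 1** (mixing). Let $X_n(y)$ be the diameter of the set of values $u_y$, over all ground states on $B_n(y)\subset\mathbb Z^d$ with boundary values in $[-R,R]$. Put $m(n)=\mathbb EX_n(0)$, and $m(n)=2R$ for $n<0$. The model is *mixing* if $m(n)=O(n^{-\nu})$ for every $\nu$.

By (F2), the extremes in $X_n$ are attained at the constant boundary values $\pm R$.

## 3 Overview of the Third Order Step

Suppose the third derivative of a function is $L_3$-Lipschitz. Consider a critical point and a unit direction with second derivative at most $\lambda$ and third derivative $T>0$. Anandkumar and Ge [2] observe that if $\lambda\le T^2/(12L_3)$, then a step of length $T/L_3$ lowers the function. They look for such a direction inside a low eigenspace of the Hessian, which they call a *competitive subspace*. The step can leave even a strict local minimum.

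A ground state admits no such step. For the energy (1) this takes the following form.

**Lemma 1.** *If $u$ is a ground state and $v_x=1$, then*
$$\Big|u_x+\sum_{y\ne x}u_yv_y^3\Big|\le\sqrt{\tfrac12\langle v,Av\rangle}\;\|v\|_4^2 .$$

*Proof.* Apply (2) to $sv$ and divide by $s^2$. The resulting quadratic in $s$ is nonnegative, so its discriminant is at most zero. ∎

## 4 Localized Modes for Arbitrary Couplings

In this section $L$ is any symmetric matrix, and the fields may be unbounded, for example Gaussian.

**Theorem 3.** *Suppose $p$ is $C^1$ and $\mathcal I=\int (p')^2/p<\infty$. For every site $x$ and all $\lambda,\theta\in(0,1]$,*
$$\Pr[(P_\lambda)_{xx}\ge\theta]\le C\theta^{-4}\lambda^{5/2}.$$
*Consequently, the expected number of vectors $\phi$ in an orthonormal eigenbasis with eigenvalue at most $\lambda$ and $\|\phi\|_\infty^2\ge\theta$ is at most $C\theta^{-4}\lambda^{5/2}|\Lambda|$. The constant depends only on $p,q$ and an upper bound for $\|L\|$.*

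Before the proof, we introduce the coordinates used throughout the paper. Fix $x$, and put $O=\Lambda\setminus\{x\}$ and $j=-(L_{yx})_{y\in O}$. The *cavity data* $\xi=(\kappa_O,h')$ are masses and fields on $O$. Let $H_O$, $u_O$ and $A_O$ be the energy, ground state and Hessian of the subsystem on $O$ with these data. Define
$$\chi=\langle j,A_O^{-1}j\rangle,\qquad \psi_x=1,\qquad \psi_O=A_O^{-1}j .$$
Given also $\sigma>0$ and $t\in\mathbb R$, define a sample on $\Lambda$ by
$$\kappa_x=\sigma+\chi-L_{xx}-3t^2,\qquad h_x=(L_{xx}+\kappa_x)t+t^3-\langle j,u_O\rangle,\qquad h_O=h'-tj.\tag{3}$$
Then $u=(t,u_O)$ is a critical point of this sample. Its Hessian is positive definite, and
$$A_{xx}=\sigma+\chi,\qquad A\psi=\sigma e_x,\qquad \sigma=1/G_{xx}=\min_{v_x=1}\langle v,Av\rangle.$$
In particular, *$A$ does not depend on $t$, and $\psi$ depends only on $\xi$.*

**Lemma 2** (cavity formula). *Let $(\kappa,h)$ have any joint density $\varrho$. For measurable $F\ge0$,*
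$$\mathbb EF=\int d\xi\int_0^\infty\sigma\,d\sigma\int dt\;\mathbf 1[(t,u_O)\text{ is a ground state}]\;F\varrho,$$
*where $F$ and $\varrho$ are evaluated at the sample (3).*

*Proof.* The map $(\kappa,u)\mapsto(\kappa,Lu+\kappa u+u^3)$ has Jacobian $\det A$. Let $\mathcal G$ be the set of $(\kappa,u)$ for which $u$ is a ground state of the image and $A\succ0$. Almost every sample has exactly one preimage in $\mathcal G$. The area formula therefore gives
$$\int\Phi\,d\kappa\,dh=\int_{\mathcal G}\Phi\,\det A\;d\kappa\,du\qquad(\Phi\ge0).$$
If $(\kappa,u)\in\mathcal G$, then $(\kappa_O,u_O)$ lies in the corresponding set for the subsystem on $O$: take $v_x=0$ in (2). Also $\det A=\sigma\det A_O$. Set $t=u_x$ and replace $\kappa_x$ by its translate $\sigma$. Finally, apply the area formula on $O$ to replace $\det A_O\,d\kappa_O\,du_O$ by $d\xi$. ∎

*Proof of Theorem 3.* On the event in question, let $v=P_\lambda e_x/(P_\lambda)_{xx}$. This vector depends only on $(\xi,\sigma)$, and
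$$v_x=1,\qquad\|v\|^2\le1/\theta,\qquad\langle v,Av\rangle\le\lambda/\theta .$$
Thus $\sigma\le\lambda/\theta$. For fixed $(\xi,\sigma)$, Lemma 1 confines $t$ to an interval of length $\sqrt{2\lambda}\,\theta^{-3/2}$. Moreover,
$$3t^2\le\langle v,(A-L-\operatorname{diag}\kappa)v\rangle\le(1+\|L\|+K)/\theta,$$
so $|t|\le t_0:=C\theta^{-1/2}$.

Let $\pi(h')=\prod_{y\in O}p(h'_y)$. For $|t|\le t_0$,
$$\pi(h'-tj)\le\bar\pi(h'):=\pi(h')+\int_{-t_0}^{t_0}|\langle j,\nabla\pi(h'-sj)\rangle|\,ds .$$
The variables $(p'/p)(h_y)$ are independent, with mean zero and variance $\mathcal I$. Since $\|j\|\le\|L\|$,
$$\int\bar\pi\le1+2t_0\|j\|\sqrt{\mathcal I}\le C\theta^{-1/2}.$$
Lemma 2 now bounds the probability by
$$\|p\|_\infty\|q\|_\infty\cdot C\theta^{-1/2}\cdot\sqrt{2\lambda}\,\theta^{-3/2}\int_0^{\lambda/\theta}\sigma\,d\sigma\le C\theta^{-4}\lambda^{5/2}.$$
The number of eigenvectors in the statement is at most $\theta^{-1}\sum_x(P_\lambda)_{xx}\mathbf 1[(P_\lambda)_{xx}\ge\theta]$. Integrating the tail bound finishes the proof. ∎

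## 5 The ω⁴ Law on the Lattice

We now count all modes.

**Theorem 4.** *Suppose the lattice model satisfies Assumption 1 and is mixing. There are $c,C,\ell_0>0$ such that for all $\ell\ge\ell_0$ and $0<\lambda\le1$,*
$$c\,\lambda^{5/2}\le N(\lambda)\le C\,\lambda^{5/2}.$$

We use the cavity formula at $x=0$, so $j$ is $J$ times the indicator of the neighbors of $0$. It is convenient to alter the law of the cavity data near the origin.

**Definition 2** (modified law). For $n\ge1$, a law of $\xi$ is *$n$-modified* if:

1. its coordinates are independent and have the original densities outside $B_n$;
2. the subsystem on $O$ is almost surely bounded;
3. every field has a density bounded by $\|p\|_\infty+n$.

**Lemma 3.** *Under an $n$-modified law, $\psi\ge0$ and $\mathbb E\psi_y\le Cn\,m(|y|-n-2)$ for $y\in O$.*

The vector $\psi$ is the response of the ground state to a displacement of the origin, so mixing makes it decay. The proof is in Appendix A.1.

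### 5.1 Upper Bound

The next lemma assigns small eigenvalues to sites.

**Lemma 4.** *For $G\succ0$, put $S_x=\sum_y|G_{xy}/G_{xx}|^{1/5}$. Then $G\preceq\operatorname{diag}(G_{xx}S_x)$.*

*Proof.* Let $b_{xy}=G_{xx}|G_{xy}/G_{xx}|^{1/5}$. Since $G_{xy}^2\le G_{xx}G_{yy}$, we have $b_{xy}b_{yx}\ge G_{xy}^2$. Hence $2|G_{xy}v_xv_y|\le b_{xy}v_x^2+b_{yx}v_y^2$. Sum over $x$ and $y$. ∎

*Proof of the upper bound in Theorem 4.* Lemma 4, the min-max principle and translation invariance give
$$N(\lambda)\le\Pr[\sigma\le\lambda S],\qquad S=\sum_y\psi_y^{1/5}.$$
On the support of the integrand in Lemma 2, (F1) gives $|t|\le R$ and $\chi\le A_{00}\le C_1:=2dJ+K+3R^2$.

On that support, $\varrho\le C\varrho'(\xi)$. Here $\varrho'$ is the $1$-modified law in which the fields at the neighbors of $0$ are uniform on $[-K-JR,K+JR]$ and nothing else is changed. Lemma 1 with $v=\psi$ confines $t$ to an interval of length $\sqrt{2\sigma}\|\psi\|_4^2$. Integrating over $t$ and then over $\sigma\le\lambda S$,
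$$N(\lambda)\le C\lambda^{5/2}\;\mathbb E'\big[S^{5/2}\|\psi\|_1^2\,\mathbf 1[\chi\le C_1]\big].\tag{4}$$

It remains to bound the expectation. Put $Y_y=\psi_y\mathbf 1[\chi\le C_1]$. For $y\in O$, Cauchy–Schwarz gives $\psi_y^2\le\chi\,(A_O^{-1})_{yy}$.

Apply Lemma 2 to the system on $O$, with law $\varrho'$, at the site $y$. The variable $t$ again lies in $[-R,R]$. The density is again at most a constant times a probability density of the new cavity data, obtained by making the neighboring fields uniform on a larger bounded interval. Hence
$$\Pr{}'[(A_O^{-1})_{yy}\ge1/s]\le C\int_0^s\sigma\,d\sigma\le Cs^2.$$
It follows that $\mathbb E'Y_y^3\le C$. By Lemma 3 and Hölder's inequality,
$$\mathbb E'Y_y^{5/2}\le(\mathbb E'Y_y)^{1/4}(\mathbb E'Y_y^3)^{3/4}\le C\,m(|y|-3)^{1/4}.$$
So $z_y=(\mathbb E'Y_y^{5/2})^{2/5}$ decays faster than any power of $|y|$, and $z_0\le1$. Hölder's inequality with exponents $5$ and $5/4$, followed by Minkowski's inequality, bounds the expectation in (4) by
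$$\Big(\sum_yz_y^{1/5}\Big)^{5/2}\Big(\sum_yz_y\Big)^2\le C.\qquad∎$$

### 5.2 Lower Bound

We need a partial converse of Lemma 1: for a set of cavity data of positive probability, an interval of $t$ of length comparable to $\sqrt\sigma$ produces a global minimum.

We first design masses that support a zero mode. On $\mathbb Z^d$, let
$$\phi_y=e^{-\beta\|y\|_1},\qquad\bar\kappa_y=-(L\phi)_y/\phi_y,$$
with $\beta>0$ so small that $|\bar\kappa_y|\le a/2$ for all $y$.

In dimension one, $L+\operatorname{diag}\bar\kappa$ is a rank one perturbation of $L+gI$, where $g=2J(\cosh\beta-1)$. It annihilates $\phi$, so it is at least $g$ on $\phi^\perp$. The same holds in dimension $d$, where the operator is a tensor sum of one dimensional ones. If $v_0=0$, then $\langle v,\phi\rangle^2\le\|v\|^2(\|\phi\|^2-1)$. Therefore
$$(L+\operatorname{diag}\bar\kappa)_{\mathbb Z^d\setminus\{0\}}\succeq2\mu_0I,\qquad 2\mu_0=g/\|\phi\|^2.\tag{5}$$

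Let $\varrho_n$ be the following law of $\xi$. On $Q=B_n\setminus\{0\}$, the variables $\kappa_y-\bar\kappa_y$ and $h'_y$ are independent and uniform on $[-1/n,1/n]$. Elsewhere the law is unchanged. For large $n$ this law is $n$-modified. Define the *response function*
$$w(s)=\min_v\big\{H_O(u_O+v)-H_O(u_O)-s\langle j,v\rangle\big\}.$$

**Lemma 5.** *Assume mixing and fix $\varepsilon>0$. For all sufficiently large $n$ and all $\ell\ge2n+3$, the following hold with $\varrho_n$-probability at least $3/4$:*

1. *$|\chi-2dJ-\bar\kappa_0|\le\varepsilon$ and $|\langle j,u_O\rangle|\le\varepsilon$;*
2. *for some $|\tau|\le\varepsilon$ and all $|s|\le2R$,* $\;w(s)\ge-\tfrac12\chi s^2+\tau s^3-\varepsilon s^4$.

The function $w$ can have a kink whenever a distant part of the ground state jumps. The lemma controls all these kinks at once, uniformly in the volume. Its proof compares boxes of geometrically increasing size and is given in Appendix A.2.

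*Proof of the lower bound in Theorem 4.* Fix a small constant $\varepsilon\le1/8$, and then fix $n\ge1/\varepsilon$ as in Lemma 5. By Lemma 3 and Markov's inequality, there is a constant $C_2$ such that $\|\psi\|_1\le C_2$ with $\varrho_n$-probability at least $3/4$. Call $\xi$ *good* if this bound and the conclusions of Lemma 5 hold. Good data have probability at least $1/2$.

Take good $\xi$, $0<\sigma\le\lambda\le\varepsilon^2$, and $|t+\tau|\le\sqrt\sigma/2$. In the sample (3), we have $\kappa_y=\bar\kappa_y+O(\varepsilon)$ and $h_y=O(\varepsilon)$ throughout $B_n$. For small $\varepsilon$ all these values lie in $[-a,a]$. Consequently
$$\varrho(\kappa,h)\ge c_0^2(4c_0^2/n^2)^{|Q|}\varrho_n(\xi)=c\,\varrho_n(\xi).$$

We claim that $u=(t,u_O)$ is a ground state. Let $u+v$ be any ground state and put $s=v_0$. Then $|s|\le2R$ by (F1). By (2) and Lemma 5,
$$H(u+v)-H(u)\ge\tfrac12(\sigma+\chi)s^2+ts^3+\tfrac14s^4+w(s)\ge s^2\Big(\tfrac\sigma2+(t+\tau)s+\tfrac18s^2\Big).$$
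The last expression is nonnegative because $(t+\tau)^2\le\sigma/4$. This proves the claim, and Lemma 2 yields
$$\Pr[\sigma\le\lambda,\ \|\psi\|\le C_2]\ge\frac c2\int_0^\lambda\sigma^{3/2}\,d\sigma=c'\lambda^{5/2}.$$

On this event $\langle\psi,A\psi\rangle\le\lambda$, so $\|(I-P_{4\lambda})\psi\|\le1/2$. Since $\psi_0=1$,
$$\tfrac12\le(P_{4\lambda}\psi)_0\le C_2\sqrt{(P_{4\lambda})_{00}}.$$
Thus $N(4\lambda)=\mathbb E(P_{4\lambda})_{00}\ge c'\lambda^{5/2}/(4C_2^2)$. Monotonicity of $N$ extends the bound to $(0,1]$. ∎

**Remark.** Without Lemma 1, the variable $t$ ranges over an interval of constant length, and Section 5.1 gives only $N(\lambda)=O(\lambda^2)$. This corresponds to the $\omega^3$ density that [8] associates with unrestricted local minima.

## 6 When the Ground State Is Mixing

**Theorem 5.** *Under Assumption 1, $m(n)$ decays exponentially in each of the following cases:*

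1. *$d$ is arbitrary and $\gamma:=4dJR\|p\|_\infty<1$;*
2. *$d=1$ and $J>0$ is arbitrary.*

The first condition holds for small $J$. It also holds for any fixed $J$ once the fields are multiplied by a large factor $b$, since then $R\|p\|_\infty=O(b^{-1/2})$. Both cases use one identity.

**Lemma 6.** *Let $F,\tilde F$ be Lipschitz on $[-R,R]$, with $D=\tilde F-F$ nondecreasing. Let $U(h)$ and $\tilde U(h)$ minimize $F(s)-hs$ and $\tilde F(s)-hs$. Then $U\ge\tilde U$ almost everywhere, and*
$$\int_{\mathbb R}(U-\tilde U)\,dh=D(R)-D(-R).$$

*Proof.* The minimizers are unique for almost every $h$, and adding a nondecreasing function cannot increase a unique minimizer. The Lipschitz function $\min_s(\tilde F-hs)-\min_s(F-hs)$ has derivative $U-\tilde U$ almost everywhere. It equals $D(\pm R)$ when $\pm h$ is large. ∎

*Proof of Theorem 5, case 1.* Take a finite $Q\subset\mathbb Z^d$, a site $x\in Q$, and two ordered deterministic boundary conditions in $[-R,R]$. Suppose they agree within graph distance $n$ of $x$. We show by induction on $n$ that the ground states $u\ge\tilde u$ satisfy
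$$\mathbb E(u_x-\tilde u_x)\le2R\gamma^n.$$
The case $n=0$ is (F1).

For $n\ge1$, let $F(s)$ and $\tilde F(s)$ be the minimal energies given $u_x=s$, omitting the term $-h_xs$. They are independent of $h_x$. For almost every $s$,
$$(\tilde F-F)'(s)=J\sum_{y\sim x,\ y\in Q}\big(u_y(s)-\tilde u_y(s)\big)\ge0,$$
where $u(s),\tilde u(s)$ are the ground states on $Q\setminus\{x\}$ with value $s$ at $x$. Their boundary conditions agree within distance $n-1$ of $y$. By Lemma 6 and induction,
$$\mathbb E(u_x-\tilde u_x)\le\|p\|_\infty\cdot2R\cdot2dJ\cdot2R\gamma^{n-1}=2R\gamma^n.\qquad∎$$

*Proof of Theorem 5, case 2.* Fix the value $\pm R$ at site $-n-1$. For $-n\le k\le0$ and $|s|\le R$, let $F_k^\pm(s)$ be the minimal energy of the sites $-n,\dots,k-1$ and the bonds from $-n-1$ to $k$, given $u_k=s$. By (F2), $D_k=F_k^--F_k^+$ is nondecreasing. Put $\delta_k=D_k(R)-D_k(-R)$, so that $\delta_{-n}=4JR^2$.

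For $k<k'$ we have $F^\pm_{k'}(s')=\min_s[F_k^\pm(s)+T(s,s')]$, with the same function $T$ for both signs. If $s^\pm$ are minimizers, then
$$D_k(s^-)\le D_{k'}(s')\le D_k(s^+).$$
So $\delta_{k'}$ is at most the increment of $D_k$ over any interval containing all these minimizers. In particular, $\delta_k$ is nonincreasing.

Consider a block $[k-b,k+b]$ whose masses lie in $[a/2,a]$. Suppose $|h_k|\in[a/2,a]$ and all its other fields lie in $[-\zeta,\zeta]$. Apply (F3), comparing with zero fields and zero boundary values. For any boundary values in $[-R,R]$,
$$u_k=M^{-1}_{kk}h_k+O(\zeta+e^{-cb}),\qquad M_{kk}^{-1}\ge1/C .$$
Fix $b$ large and $\zeta$ small, so that $u_k$ has the sign of $h_k$.

The function $D_k$ depends only on the disorder to the left of $k$. Its increment is at most $\delta_k/2$ on one of $[-R,0]$ and $[0,R]$. Condition on the disorder to the left of the block. By Assumption 1, with probability at least a constant $c>0$, the block has the form above and the sign of $h_k$ selects that half. In that event $\delta_{k+b+1}\le\delta_k/2$.

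Using disjoint blocks gives $\mathbb E\delta_0\le Ce^{-cn}$. The same bound holds to the right of the origin. Lemma 6 at the origin then gives $m(n)\le2\|p\|_\infty\mathbb E\delta_0$. ∎

## 7 Conclusion

The inequality that lets an algorithm leave a degenerate critical point also determines how many soft modes a random global minimum has. It gives the integrated $\omega^4$ law throughout the mixing regime of the lattice model, and the upper bound for localized modes under arbitrary couplings.

Several questions remain. Is the model mixing at every disorder strength in dimension two? Does $\lambda^{-5/2}N(\lambda)$ converge in infinite volume? Our results also concern ground states, whereas laboratory glasses are metastable. It would be interesting to know whether the law holds at the points reached by a third order local search.

## A Omitted Proofs

### A.1 Proof of Lemma 3

The matrix $A_O$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Also $\psi_y=J\sum_{z\sim0}(A_O^{-1})_{yz}$.

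Wherever the ground state is unique and nondegenerate, the implicit function theorem gives $(A_O^{-1})_{yz}=\partial u_y/\partial h'_z$. Fix all data except $h'_z$, and let $h'_z$ range over $[-K-2JR,K+2JR]$. By (F2), $u_y$ is nondecreasing, so the integral of its derivative is at most its increment.

The increment is at most $2R$. If $r=|y|-n-2\ge0$, it is also at most $X_r(y)$. Indeed, the box $B_r(y)$ avoids $B_n$, and $u$ restricts to a ground state on it with boundary values in $[-R,R]$. Multiply by the density bound $\|p\|_\infty+n$, take expectations, and sum over $z$. ∎

### A.2 Proof of Lemma 5

We need four auxiliary statements.

**Lemma 7** (isolation). *Consider an almost surely bounded subsystem with independent coordinates and an almost surely unique ground state $u$. Suppose $h_y$ has density at most $M$. For $T>0$, with probability at least $1-CM/T$,*
$$H(u')-H(u)\ge\frac{(u'_y-u_y)^2}{2T}\qquad\text{whenever }\|u'\|_\infty\le R.$$

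*Proof.* Fix the other data. Let $e(h)$ be the minimum of $H$ over $\|u'\|_\infty\le R$ when $h_y=h\in\mathbb R$. This function is concave, and $U=-e'$ is nondecreasing with values in $[-R,R]$.

Apply the weak type Hardy–Littlewood inequality to the measure $dU$. Outside a set of $h$ of measure $CR/T$, we have $|U(h+s)-U(h)|\le T|s|$ for every $s$. For such $h$,
$$H(u')-su'_y\ge e(h+s)\ge H(u)-su_y-Ts^2/2.$$
Choose $s=(u'_y-u_y)/T$. ∎

**Lemma 8** (locality). *Assume mixing. Under an $n$-modified law, let $u$ and $u^{(k)}$ be the ground states on $O$ and $O\cap B_k$, where $k\ge4n$ is a multiple of $4$. For $y\sim0$ and every $\nu>0$,*
$$\mathbb E|u_y^{(k)}-u_y|\le C_\nu k^{-\nu},$$
*with $C_\nu$ independent of $n$ and of the law.*

*Proof.* We may assume $B_k\ne\Lambda$. Extend $u'=u^{(k)}$ by zero, and put $\delta=\sum_{|z|=k/2}|u_z-u'_z|$. For $|z|=k/2$, the box $B_{k/4-2}(z)$ lies in $B_k\setminus B_n$. Thus $\mathbb E\delta\le Ck^dm(k/4-2)$.

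Exchange the values of $u$ and $u'$ on $\{|z|<k/2\}$, obtaining $\hat u$ from $u$ and $\hat u'$ from $u'$. The sum of the two energies changes only on bonds $zz'$ that leave this set, and each such bond contributes $J(u_z-u'_z)(u_{z'}-u'_{z'})$. Since $\hat u'$ is supported in $B_k$, we have $H_O(\hat u')\ge H_O(u')$. Therefore $H_O(\hat u)-H_O(u)\le C\delta$.

As $\hat u_y=u'_y$, Lemma 7 gives
$$\mathbb E|u'_y-u_y|\le Ck/T+C\sqrt{Tk^dm(k/4-2)}.$$
Take $T=k^{\nu+1}$. ∎

Any subsystem of $O$ containing the neighbors of $0$ has its own response function and its own value of $\chi$, defined as before.

**Lemma 9** (analyticity). *Suppose such a subsystem has masses and fields in $[-K,K]$. Suppose also that, for some $0<\mu\le1$, its ground state satisfies*
$$H(u+v)-H(u)\ge\mu\|v\|^2\qquad\text{whenever }\|u+v\|_\infty\le R.$$
*Let $r=c\mu^2$. Then its response function agrees on $(-r,r)$ with a holomorphic function bounded by $1$ on $|s|<r$. The Taylor series begins with $-\chi s^2/2$.*

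*Proof.* By (F1), $u$ is interior to the cube, so $A\succeq2\mu I$. Choose $c_1=1/(6R+3)$. For complex $s$ with $|s|\|j\|\le c_1\mu^2$, the map
$$v\mapsto A^{-1}(sj-3uv^2-v^3)$$
is a $\tfrac12$-contraction of the complex ball $\|v\|\le c_1\mu$ into itself. Its fixed point $v(s)$ is holomorphic, and $v'(0)=A^{-1}j$.

For real $s$ in this range with $|s|\le 1$, let $v$ attain the minimum defining $w(s)$. Then $u+v$ lies in the cube by (F1), so $\mu\|v\|^2\le s\langle j,v\rangle$. Hence $v$ lies in the ball and equals $v(s)$. Finally, $w(0)=0$ and $w'(s)=-\langle j,v(s)\rangle$, which gives the claims for small $c$. ∎

**Lemma 10** (interpolation). *There is an absolute constant $\alpha\in(0,1)$ with the following property. Suppose $|D|\le\delta\le1$ on $[-2R,2R]$. Suppose $D$ agrees on $(-r,r)$, where $r\le1$, with a holomorphic function bounded by $2$ on $|s|<r$. Let $T$ be its cubic Taylor polynomial. Then the coefficients of $T$, and $\sup_{0<|s|\le2R}|D(s)-T(s)|/s^4$, are at most $C\delta^\alpha r^{-4}$ in absolute value.*

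*Proof.* In either half-disc, the diameter has harmonic measure at least an absolute constant $\alpha$ as seen from points with $|s|\le r/2$. By the two-constants theorem [14], a holomorphic function bounded by $2$ in the half-disc and by $\delta$ on the diameter is at most $2\delta^\alpha$ at those points.

Cauchy's estimates then bound the $i$-th Taylor coefficient by $2\delta^\alpha(2/r)^i$. For $|s|\le r/4$, sum the tail of the series. For $|s|\ge r/4$, use $|D|+|T|\le C\delta^\alpha(|s|/r)^4$. ∎

*Proof of Lemma 5.* Let $k_i=4^in$ for $i\ge0$, and let $w_i$ be the response function of the subsystem on $O\cap B_{k_i}$. Then $w_i=w$ for large $i$. Let $w_{-1}$ be the response function on $Q$ with the same masses and zero fields. Put $D_i=w_i-w_{i-1}$. Suprema below are over $|s|\le2R$, and all estimates are uniform in $\ell\ge2n+3$.

*The reference system.* For large $n$, (5) gives $M_0:=(L+\operatorname{diag}\kappa)_Q\succeq\mu_0I$. Let $\chi_0=\langle j,M_0^{-1}j\rangle$. With zero fields the ground state is zero, and dropping the quartic terms gives
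$$w_{-1}(s)\ge-\tfrac12\chi_0s^2.\tag{6}$$
The function $w_{-1}$ is even, so the right side is also its cubic Taylor polynomial.

We have $\|M_0\phi|_Q-j\|\to0$ as $n\to\infty$, uniformly in the sample. Therefore $\chi_0\to\langle j,\phi\rangle=2dJ+\bar\kappa_0$. Also, (F3) gives $|\langle j,u_O\rangle|\le C/n$.

*Successive response functions are close.* Let $u^i(s)$ be the ground state of subsystem $i$ after $sj$ is added to its fields. For almost every $s$,
$$w_i'(s)=-\langle j,u^i(s)-u^i(0)\rangle.$$
Applying (F3) on $Q$ gives $\sup|D_0|\le C/n$ and $\sup|D_1|\le Ce^{-cn}$.

For each fixed $|s|\le2R$, the shifted law is still $n$-modified. For $i\ge2$, Lemma 8 compares both $u^i(s)$ and $u^{i-1}(s)$ with the ground state on $O$. Integrating over $s$, and including the bound on $D_1$, we obtain
$$\mathbb E\sup|D_i|\le C_\nu k_i^{-\nu-1}\qquad(i\ge1,\ \nu>0).$$
So $\sup|D_i|\le k_i^{-\nu}$, except with probability $C_\nu/k_i$.

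*Each response function is analytic near zero.* Systems $-1$ and $0$ are uniformly convex, so Lemma 9 applies to them with a constant radius.

For $i\ge1$, the subsystem has at most $(3k_i)^d$ sites and field densities at most $Ck_i$. Apply Lemma 7 at every site with $T=k_i^{d+2}$, and average the resulting inequalities. Except with probability $C/k_i$, Lemma 9 applies with $\mu=ck_i^{-2d-2}$. Its radius is then at least $ck_i^{-4d-4}$.

*Summation.* Choose $\nu$ with $\alpha\nu\ge16d+17$. All the events above hold with probability $1-O(1/n)$. Apply Lemma 10 to each $D_i$. The resulting bounds sum to at most
$$Cn^{-\alpha}+C\sum_{i\ge1}k_i^{-\alpha\nu+16d+16}=O(n^{-\alpha}).$$
The Taylor polynomials of the $D_i$ sum to that of $w-w_{-1}$, which has the form $-\tfrac12(\chi-\chi_0)s^2+\tau s^3$. Hence $|\chi-\chi_0|$ and $|\tau|$ are $O(n^{-\alpha})$, and
$$w(s)-w_{-1}(s)\ge-\tfrac12(\chi-\chi_0)s^2+\tau s^3-Cn^{-\alpha}s^4 .$$
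Adding (6) and taking $n$ large proves both conclusions. ∎
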